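\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wn}[1]{\|#1\|_{(\gamma)}}

\title{The cost of locality in Hamiltonian certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much forward evolution time is needed to decide whether an unknown $k$-local Hamiltonian equals a known target or is $\varepsilon$-far from it in normalized Frobenius norm. Lee and Shin showed that time $\cO(c^k/\varepsilon)$ suffices with $c=3^{7/2}\approx46.8$, and subsequent results place the best possible base between $\sqrt2$ and $9$. We improve both ends. For failure probability $\delta$, we give an algorithm with total evolution time $\cO(2.21^k\log(1/\delta)/\varepsilon)$, and we prove that $\Omega(3^{k/2}k^{-1/2}\log(1/\delta)/\varepsilon)$ is necessary for every target, even with controlled evolution. The best base therefore lies between $1.73$ and $2.21$. If distance is instead measured by the root-mean-square energy error on random product states, our bounds agree up to a factor $\cO(k^{3/2})$ and the best base is exactly $\sqrt{5/3}$. The algorithm uses neither inverse nor controlled evolution. Its analysis rests on a new lower bound for the trace norm of a local Hamiltonian, which allows noncommuting terms and is stronger than the bound given by quantum hypercontractivity.
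\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A quantum simulator is useful only if it runs the Hamiltonian that its user asked for. One way to check this is to learn the Hamiltonian from its dynamics~\cite{HTFS23}. \emph{Hamiltonian certification}~\cite{GJW25} asks for much less: given a target $H_0$, decide whether the true Hamiltonian $H$ equals it or is far from it. The cost of a protocol is its \emph{total evolution time}, the sum of the durations $t$ over all its uses of $e^{-itH}$.

\medskip
If time can be reversed, certification to accuracy $\varepsilon$ in normalized Frobenius norm takes time $\Theta(1/\varepsilon)$~\cite{GJW25}. With forward evolution alone this is impossible for general Hamiltonians~\cite{ELZ26,ACC26}. Lee and Shin~\cite{LS25} showed that it is possible for $k$-local Hamiltonians, at the price of a factor $3^{7k/2}$ that does not depend on the number of qubits. They asked whether this factor can be reduced, and whether lower bounds can detect it. The results known since then give an upper bound $\cO(9^k/\varepsilon)$ and a lower bound $\Omega(2^{k/2}/\varepsilon)$; see Section~\ref{sec:related}. This leaves the following question.

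\begin{center}
\emph{At what exponential rate does the cost of certification grow with the locality?}
\end{center}

We state the task for a general norm. Unless another norm is named, we mean the normalized Frobenius norm $\|\cdot\|_F$, as in~\cite{LS25}. All norms are defined in Section~\ref{sec:prelim}.

\begin{problem}[Certification of $k$-local Hamiltonians]\label{prob}
Fix a norm $\|\cdot\|$, an accuracy $\varepsilon>0$ and a failure probability $\delta\in(0,1/3]$. Let $H$ and $H_0$ be traceless $k$-local Hamiltonians on $n$ qubits, with $k\ge1$. An algorithm receives a description of $H_0$ and may apply $e^{-itH}$ for durations $t\ge0$, interleaved with operations that do not depend on $H$. With probability at least $1-\delta$, it must accept when $H=H_0$ and reject when $\|H-H_0\|\ge\varepsilon$.
\end{problem}

\subsection{Main results}

Our first result lowers the base of the exponential to $\sqrt{39/8}<2.21$.

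\begin{theorem}[Upper bound, see Theorem~\ref{thm:alg}]\label{thm:upper}
Problem~\ref{prob} can be solved with total evolution time
\[
\cO\left(\frac{k\,(39/8)^{k/2}\log(1/\delta)}{\varepsilon}\right)
=\cO\left(\frac{2.21^k\log(1/\delta)}{\varepsilon}\right).
\]
The algorithm needs no inverse evolution, no controlled evolution, and no prior bound on the norm of $H$.
\end{theorem}

Our second result shows that the base cannot be less than $\sqrt3>1.73$. It also shows that the factor $\log(1/\delta)$ must multiply the exponential.

\begin{theorem}[Lower bound, see Theorem~\ref{thm:lb}]\label{thm:lower}
Let $k\ge2$ and $n\ge k^2$. For every target $H_0$, any algorithm for Problem~\ref{prob} has total evolution time
\[
\Omega\left(\frac{3^{k/2}\log(1/\delta)}{\sqrt k\,\varepsilon}\right),
\]
even if it is adaptive and uses ancillas and controlled forward evolution.
\end{theorem}

We do not close the gap between $\sqrt3$ and $2.21$. The two methods do meet for another natural distance. Let $\|A\|_{\mathrm{prod}}=(\E_\psi|\langle\psi|A|\psi\rangle|^2)^{1/2}$, where $\psi$ is a product of independent Haar-random qubit states.

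\begin{corollary}[Optimal base for product-state energies]\label{cor:prod}
Let $k\ge2$ and $n\ge k^2$. In the norm $\|\cdot\|_{\mathrm{prod}}$, Problem~\ref{prob} can be solved in time $\cO(k\,(5/3)^{k/2}\log(1/\delta)/\varepsilon)$ and requires time $\Omega(k^{-1/2}(5/3)^{k/2}\log(1/\delta)/\varepsilon)$.
\end{corollary}

\subsection{Technical overview}

Write $\Delta=H-H_0$, and let $\|\Delta\|_1$ be the mean absolute value of its eigenvalues.

\paragraph{Bell sampling at many time scales.}
If a fraction $p$ of the eigenvalue gaps of $\Delta$ have size at least $x$, Bell sampling detects them in total time $\cO(1/(px))$. Rare gaps are therefore cheap to find when they are large, provided that the experiments are short. We divide the time equally among $\cO(k)$ dyadic scales, and detect $\Delta$ in time $\cO(k/\|\Delta\|_1)$. The task becomes that of bounding $\|\Delta\|_1$ from below.

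\paragraph{Locality as a zero of a holomorphic function.}
For every $\gamma\ge23/8$ we prove
\begin{equation}\label{eq:intro}
\sum_P\gamma^{-|P|}\,\widehat\Delta(P)^2\le\Bigl(1+\frac2\gamma\Bigr)^k\|\Delta\|_1^2,
\end{equation}
where $\widehat\Delta(P)$ are the Pauli coefficients. The function $F(w)=w^k\Delta$ has constant trace norm on the unit circle, and its coefficient at $P$ vanishes at $w=0$ to order at least $|P|$. We prove an inequality for all holomorphic matrix functions with this vanishing property. It does not mention $k$, and so it can be proved by induction on the number of qubits.

\paragraph{Removing one qubit.}
Measuring a qubit does not increase the trace norm, but it reveals only one of the three Pauli components on that qubit. We choose an axis by maximizing a quadratic function. We then derive one inequality along the axis and two across it. The first has a correction term of one sign, the other two have the same term with the opposite sign, and a weighted sum cancels it.

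\paragraph{Forward evolution and the lower half-plane.}
Suppose that $\Delta\succeq-I$. The final state of an algorithm run on $H_0+z\Delta$ is an entire function of $z$. Since all durations are nonnegative, it grows at most like $e^{T|\mathrm{Im}\,z|}$ in the lower half-plane, however large the top eigenvalue of $\Delta$ is. A harmonic-measure estimate turns this into $T=\Omega(\|\Delta\|\log(1/\delta)/\varepsilon)$. We take $\Delta=G^2-I$ for a normalized symmetric polynomial $G$ of degree $\lfloor k/2\rfloor$ in the operators $Z_i$.

\paragraph{Putting everything together.}
Taking $\gamma=23/8$ in~\eqref{eq:intro} gives $\|\Delta\|_F\le(39/8)^{k/2}\|\Delta\|_1$, and hence Theorem~\ref{thm:upper}. For $\gamma=3$ the left side of~\eqref{eq:intro} is $\|\Delta\|_{\mathrm{prod}}^2$. The operator $G^2-I$ attains~\eqref{eq:intro} up to a polynomial factor, which explains why the bounds meet in Corollary~\ref{cor:prod}.

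\subsection{Related work and our contributions}\label{sec:related}

\paragraph{Certification of local Hamiltonians.}
Lee and Shin~\cite{LS25} obtained time $\cO(3^{7k/2}\log(1/\delta)/\varepsilon)$ by twirling $\Delta$ toward a diagonal Hamiltonian and applying the Bonami lemma. Bluhm et al.~\cite{BCE26} removed the twirling by using quantum hypercontractivity, and showed that a fraction $\Omega(9^{-k})$ of the eigenvalue gaps are at least $\|\Delta\|_F$. They describe an algorithm with time $\cO(9^{2k}/\varepsilon)$, as well as a tolerant version. Their gap estimate combined with a one-sided test gives $\cO(9^k/\varepsilon)$, the best earlier bound that we know of. Shin and Tong~\cite{ST26} build on the same method to obtain a near-optimal step size; we do not optimize that resource.

We take the gap statistic $\Lambda$, the uniformly random evolution time and the use of Trotterization from~\cite{LS25,BCE26}. The spectral formula for Bell sampling is due to Sinha and Tong~\cite{SiT25}. Our additions are the multiscale schedule and inequality~\eqref{eq:intro}.

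\paragraph{Lower bounds without time reversal.}
Escudero Guti\'errez, Lee and Zur~\cite{ELZ26} and Allen et al.~\cite{ACC26} proved that certifying an unrestricted $n$-qubit Hamiltonian of operator norm at most one takes time $\Omega(\min\{\varepsilon^{-2},2^{n/2}/\varepsilon\})$, and~\cite{ACC26} gives a matching algorithm. Setting $n=k$ gives $\Omega(2^{k/2}/\varepsilon)$ for small $\varepsilon$. Theorem~\ref{thm:lower} shows that $k$-local Hamiltonians on many qubits are exponentially harder to certify than arbitrary Hamiltonians on $k$ qubits.

Like those works, we hide the perturbation on rare basis states and leave its strength unknown. Their ensembles have independent diagonal entries or blocks, and are analyzed by an adversary method and by a kernel inequality, respectively. Our argument needs only a lower bound on the spectrum of the perturbation, so it applies to local instances.

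\paragraph{Moment comparison.}
On the Boolean cube, hypercontractivity gives $\|f\|_2\le e^k\|f\|_1$ in degree $k$~\cite[Theorem~9.22]{OD14}. The same proof works for qubits by quantum hypercontractivity~\cite{MO10,King14}. With our schedule, it would give the base $e\approx2.72$. Complex-analytic refinements on the cube appear in~\cite{IT19,EI20}, and the use of an auxiliary complex variable to exploit a degree bound is in the spirit of those papers. Helson~\cite{Hel06} proved a weighted $L^2$--$L^1$ inequality on the polydisc one variable at a time, which is a model for our induction.

Ivanisvili and Xie~\cite{IX26} used Hermite polynomials of a long linear form to show that the base on the cube is at least $\sqrt3$. The fourth moment of our polynomial $G$ is also studied in~\cite{KS18}. Thus the polynomial in our hard instance is known; its use in an evolution-time lower bound is our contribution.

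\subsection{Open problems}

\paragraph{The base for the Frobenius norm.}
We conjecture that the best base is $\sqrt3$. It would suffice to prove~\eqref{eq:intro} for $\gamma=1$ and arbitrary noncommuting terms. Our induction needs $\gamma\ge23/8$ only at its last step, where the three Pauli directions are added.

\paragraph{Polynomial factors.}
A factor $k^{3/2}$ separates the bounds in Corollary~\ref{cor:prod}. In particular, we do not know whether certification in normalized trace norm needs the factor $k$ that our schedule pays.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
On $n$ qubits, $\tr=2^{-n}\operatorname{Tr}$ is the normalized trace. Every operator has an expansion $A=\sum_P\widehat A(P)P$ over $P\in\{I,X,Y,Z\}^{\otimes n}$. The weight $|P|$ counts the non-identity factors, and $A$ is $k$-local if $\widehat A(P)=0$ whenever $|P|>k$. Besides the operator norm $\|\cdot\|_\op$, we use
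\[
\|A\|_1=\tr\sqrt{A^\dagger A},\qquad
\|A\|_F^2=\tr(A^\dagger A),\qquad
\wn{A}^2=\sum_P\gamma^{-|P|}|\widehat A(P)|^2\quad(\gamma\ge1).
\]
By Parseval's identity, $\|A\|_{(1)}=\|A\|_F$. The Bloch vector of a Haar-random qubit has mean zero and covariance $I/3$, so $\|A\|_{(3)}=\|A\|_{\mathrm{prod}}$. On Hermitian matrices, $\wn{\cdot}$ comes from a real inner product, which we write as $\langle\cdot,\cdot\rangle$. Logarithms are natural unless a base is shown.

\subsection{Bell sampling}

To Bell sample a unitary $V$, apply it to one half of $n$ EPR pairs and measure in the Bell basis. The \emph{identity outcome}, which is the initial state, has probability $|\tr V|^2$. If $\Delta$ has eigenvalues $\lambda_1,\dots,\lambda_{2^n}$ and $a,b$ are independent uniform indices, then~\cite{SiT25}
\begin{equation}\label{eq:bell}
|\tr e^{-it\Delta}|^2=\E_{a,b}\cos\bigl((\lambda_a-\lambda_b)t\bigr).
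\end{equation}
As in~\cite{LS25}, put $\Lambda(\Delta,x)=\Pr_{a,b}[\,|\lambda_a-\lambda_b|\ge x\,]$ for $x>0$. For $t$ uniform in $[0,2/x]$ and $|y|\ge x$, we have $\E_t\cos(yt)=\frac{x}{2y}\sin\frac{2y}{x}\le\frac12$. Therefore
\begin{equation}\label{eq:shot}
\E_t\bigl[1-|\tr e^{-it\Delta}|^2\bigr]\ge\tfrac12\Lambda(\Delta,x).
\end{equation}

\subsection{Analysis of holomorphic functions}

Let $\T$ be the unit circle. For $0<r<1$, the Poisson measure $\omega=\omega_r$ is the probability measure on $\T$ with density $(1-r^2)/|1-rw|^2$ relative to normalized arc length. Every $f$ that is holomorphic near the closed unit disc satisfies the Poisson formula $f(r)=\int f\,d\omega$.

For the lower bound we use a standard consequence of Jensen's inequality for bounded holomorphic functions~\cite[Section~II.4]{Gar07}.

\begin{lemma}[Two-constants theorem]\label{lem:twoconst}
Let $f$ be entire, with $|f(z)|\le1$ whenever $\mathrm{Im}\,z\le0$. Suppose that $|f|\le\beta$ on a measurable set $E\subseteq\R$, where $0<\beta<1$. Then for every $y>0$,
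\[
\log|f(-iy)|\le(\log\beta)\int_E\frac{y\,ds}{\pi(s^2+y^2)}.
\]
\end{lemma}

\subsection{Useful lemmas}

We expand an $n$-qubit operator on its first qubit as
\begin{equation}\label{eq:expand}
A=I\otimes A_0+X\otimes A_x+Y\otimes A_y+Z\otimes A_z.
\end{equation}

\begin{lemma}[Measuring one qubit]\label{lem:pinch}
Let $A$ be any matrix, and let $A_\xi=\xi_xA_x+\xi_yA_y+\xi_zA_z$ for a vector $\xi\in\R^3$ with $|\xi|\le1$. Then
\[
\|A_\xi\|_1\le\tfrac12\bigl(\|A_0+A_\xi\|_1+\|A_0-A_\xi\|_1\bigr)\le\|A\|_1.
\]
\end{lemma}

\begin{proof}
The first bound is the triangle inequality. The middle expression is convex in $\xi$, so for the second bound we may assume $|\xi|=1$. Then $S=(\xi_xX+\xi_yY+\xi_zZ)\otimes I$ is a Hermitian unitary. In an eigenbasis of its first factor, $\frac12(A+SAS)$ is block diagonal with blocks $A_0\pm A_\xi$. Its normalized trace norm equals the middle expression and is at most $\|A\|_1$.
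\end{proof}

\section{A sufficient condition for Hamiltonian certification}

We first show that a large trace norm makes $\Delta$ visible to Bell sampling. We then bound the trace norm of a local Hamiltonian from below.

\subsection{A multiscale spectral condition}

\begin{lemma}[Gaps at dyadic scales]\label{lem:scales}
Let $\Delta$ be traceless and Hermitian, with $\|\Delta\|_1\ge\eta>0$ and $\|\Delta\|_F^2\le5^k\|\Delta\|_1^2$. Put $\eta_j=2^j\eta/4$ and $L=\lceil\log_2(8\cdot5^k)\rceil$. Then
\[
\sum_{j=0}^{L-1}2^j\Lambda(\Delta,\eta_j)\ge2.
\]
\end{lemma}

\begin{proof}
Let $W=\eta\,|\lambda_a-\lambda_b|/\|\Delta\|_1$ for independent uniform $a,b$. Then $W\le|\lambda_a-\lambda_b|$, so $\Pr[W\ge x]\le\Lambda(\Delta,x)$. Since $\E\lambda_b=0$, Jensen's inequality gives $\E W\ge\eta$. We also have $\E W^2=2\eta^2\|\Delta\|_F^2/\|\Delta\|_1^2\le2\cdot5^k\eta^2$. Using $\eta_{j+1}-\eta_j=\eta_j$ and $\max\{W-\eta_L,0\}\le W^2/(4\eta_L)$, we get
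\[
\sum_{j=0}^{L-1}\eta_j\Lambda(\Delta,\eta_j)
\ge\int_{\eta_0}^{\eta_L}\Pr[W\ge x]\,dx
\ge\E W-\eta_0-\frac{\E W^2}{4\eta_L}
\ge\eta-\frac\eta4-\frac\eta4.
\]
Divide by $\eta/4$.
\end{proof}

\subsection{Structure of admissible functions}

For the rest of this section, fix $\gamma\ge23/8$ and set
\begin{equation}\label{eq:r}
r=\sqrt{\frac{\gamma}{\gamma+2}},\qquad\text{so that}\qquad\gamma=\frac{2r^2}{1-r^2}.
\end{equation}
The Poisson measure $\omega$ is always taken at this $r$.

\begin{definition}[Admissible functions]
Let $\cA_0$ be the real algebra of scalar functions that are holomorphic near the closed unit disc and have real Taylor coefficients at $0$. Let $\cA_n$ consist of the $n$-qubit matrix functions
\[
F(w)=\sum_Pw^{|P|}f_P(w)\,P,\qquad f_P\in\cA_0.
\]
\end{definition}

The real vector space $\cA_n$ is closed under multiplication by $\cA_0$. Its members satisfy $F(\bar w)=F(w)^\dagger$, so $F(r)$ is Hermitian. In the expansion~\eqref{eq:expand},
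\begin{equation}\label{eq:rec}
F\in\cA_{n}\quad\Longleftrightarrow\quad F_0\in\cA_{n-1}\ \text{ and }\ F_x,F_y,F_z\in w\cA_{n-1}.
\end{equation}
Our aim is to prove the following statement for every $n$:
\begin{equation}\tag{$\mathrm{S}_n$}
\wn{F(r)}\le\int\|F\|_1\,d\omega\qquad\text{for all }F\in\cA_n.
\end{equation}

We will multiply by the functions
\[
g_c(w)=\frac{w+c}{w(1+cw)},\qquad-1<c<1.
\]
They satisfy $|g_c|=1$ on $\T$ and $wg_c\in\cA_0$, and $g_c$ has residue $c$ at $0$. For $0\le c<1$ define
\[
d_c(w)=\frac{g_c+g_{-c}}2=\frac{1-c^2}{1-c^2w^2},\qquad
e_c(w)=\frac{g_c-g_{-c}}2=\frac{c(1-w^2)}{w(1-c^2w^2)}.
\]

\begin{lemma}[Choice of multiplier]\label{lem:mult}
For every $\tau\ge0$ there is $c\in[0,1)$ such that $e_c(r)=\tau\,d_c(r)$ and $d_c(r)\ge(1+\gamma\tau^2)^{-1/2}$. If $\tau\le1$, then $c\le r$.
\end{lemma}

\begin{proof}
The ratio $e_c(r)/d_c(r)=\frac{c(1-r^2)}{r(1-c^2)}$ increases continuously from $0$ to $\infty$ on $[0,1)$, and equals $1$ at $c=r$. Choose $c$ so that it equals $\tau$. By~\eqref{eq:r},
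\[
(1-c^2)^2(1+\gamma\tau^2)=(1-c^2)^2+2c^2(1-r^2)=1-2c^2r^2+c^4\ge(1-c^2r^2)^2.
\]
This says that $d_c(r)^2(1+\gamma\tau^2)\ge1$.
\end{proof}

The next lemma strengthens $(\mathrm{S}_n)$ for two functions whose difference has one extra zero at the origin.

\begin{lemma}[Two-point inequality]\label{lem:twopoint}
Assume $(\mathrm{S}_n)$. Let $u,v\in\cA_n$ satisfy $u-v\in w\cA_n$ and $\int(\|u\|_1+\|v\|_1)\,d\omega\le2$. Put
\[
\mu=\tfrac12\bigl(\wn{u(r)}+\wn{v(r)}\bigr),\qquad
\sigma=\tfrac12\bigl|\wn{u(r)}-\wn{v(r)}\bigr|.
\]
Then $\mu^2+\sigma^2/\gamma\le1$.
\end{lemma}

\begin{proof}
By symmetry, assume $\wn{u(r)}=\mu+\sigma$ and $\wn{v(r)}=\mu-\sigma$. Fix $c\in[0,r]$ and $\alpha>0$.

\medskip
\noindent\textit{Two scalar functions.}
The function $\log(\|v(e^{i\varphi})\|_1+\alpha/2)$ is continuous and even in $\varphi$, so it is a uniform limit of real cosine polynomials. Hence there is a real polynomial $Q$ such that $M=e^Q$ satisfies
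\[
\|v\|_1\le|M|\le\|v\|_1+\alpha\qquad\text{on }\T.
\]
Both $M$ and $1/M$ belong to $\cA_0$, and $M(0),M(r)>0$. Next let
\[
K(w)=\frac{(r-w)(1-rw)}{rw},\qquad\theta=\frac{1-r^2}{r}.
\]
The function $K$ vanishes at $r$ and has a simple pole at $0$ with residue $1$. On $\T$ it equals $-|1-rw|^2/r$. Thus $\int|K|\,d\omega=\theta$ and $\int K\,d\omega=-\theta$.

\medskip
\noindent\textit{Bounding $u(r)$.}
Consider
\[
g_cu-cM(0)K\,\frac vM=(wg_c)\,\frac{u-v}{w}+\Bigl(g_c-\frac{cM(0)K}{M}\Bigr)v.
\]
The residues inside the last bracket cancel, so this function lies in $\cA_n$. Its value at $r$ is $g_c(r)u(r)$, and its trace norm on $\T$ is at most $\|u\|_1+cM(0)|K|$. By $(\mathrm{S}_n)$,
\begin{equation}\label{eq:u}
g_c(r)(\mu+\sigma)\le\int\|u\|_1\,d\omega+c\,\theta M(0).
\end{equation}

\medskip
\noindent\textit{Bounding $v(r)$.}
Applying $(\mathrm{S}_n)$ to $v/M$ gives $\mu-\sigma\le M(r)$. The scalar function $g_{-c}M+cM(0)K$ has no pole at $0$, and $g_{-c}(r)\ge0$ because $c\le r$. The Poisson formula gives
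\begin{align}
g_{-c}(r)(\mu-\sigma)\le g_{-c}(r)M(r)&=\int g_{-c}M\,d\omega-c\,\theta M(0)\notag\\
&\le\int\|v\|_1\,d\omega+\alpha-c\,\theta M(0).\label{eq:v}
\end{align}

\medskip
\noindent\textit{Combining the bounds.}
Add~\eqref{eq:u} and~\eqref{eq:v}, and let $\alpha\to0$. This gives $d_c(r)\mu+e_c(r)\sigma\le1$ for every $c\in[0,r]$. By Lemma~\ref{lem:mult},
\[
(\mu+\tau\sigma)^2\le1+\gamma\tau^2\qquad(0\le\tau\le1).
\]
If $\mu=0$, then $\sigma=0$ and we are done. Otherwise take $\tau=\sigma/(\gamma\mu)\le1$. Then $\mu+\tau\sigma=\mu(1+\gamma\tau^2)$, so $\mu^2+\sigma^2/\gamma=\mu^2(1+\gamma\tau^2)\le1$.
\end{proof}

\subsection{Local Hamiltonians}

\begin{proposition}[Evaluation bound]\label{prop:eval}
Statement $(\mathrm{S}_n)$ holds for every $n\ge0$.
\end{proposition}

\begin{proof}
For $n=0$ it follows from the Poisson formula. Assume $(\mathrm{S}_{n-1})$ and let $F\in\cA_n$. By homogeneity, it suffices to assume $\int\|F\|_1\,d\omega\le1$ and prove $\wn{F(r)}\le1$. Write $h_a=F_a(r)$ for $a\in\{0,x,y,z\}$. In this proof, $\|\cdot\|$ without a subscript means $\wn{\cdot}$. The goal is
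\begin{equation}\label{eq:goal}
\gamma\|h_0\|^2+\|h_x\|^2+\|h_y\|^2+\|h_z\|^2\le\gamma.
\end{equation}

\medskip
\noindent\textit{Choosing the axis.}
For $\xi\in\R^3$ let $h_\xi=\xi_xh_x+\xi_yh_y+\xi_zh_z$. Lemma~\ref{lem:pinch} and $(\mathrm{S}_{n-1})$ give $\|h_\xi\|\le|\xi|$. Since $\gamma>1$, the function
\[
\xi\longmapsto\|h_0+h_\xi\|^2-\gamma|\xi|^2
\]
attains a maximum on $\R^3$. Conjugating the first qubit by a fixed unitary applies a rotation to $(F_x,F_y,F_z)$, and every rotation arises in this way. This preserves~\eqref{eq:rec}, the trace norm, and the left side of~\eqref{eq:goal}. We may therefore assume that the maximum is at $(0,0,\tau)$ with $\tau\ge0$. The gradient vanishes there. With $p=\langle h_0,h_z\rangle$, this means
\begin{equation}\label{eq:stat}
\langle h_0+\tau h_z,h_x\rangle=\langle h_0+\tau h_z,h_y\rangle=0,\qquad
\tau=\frac{p}{\gamma-\|h_z\|^2}.
\end{equation}
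The maximum value is then
\begin{equation}\label{eq:J}
\|h_0+\tau h_z\|^2-\gamma\tau^2=\|h_0\|^2+J,\qquad\text{where }J=\frac{p^2}{\gamma-\|h_z\|^2}.
\end{equation}

\medskip
\noindent\textit{Along the axis.}
By~\eqref{eq:rec} and Lemma~\ref{lem:pinch}, we can apply Lemma~\ref{lem:twopoint} on $n-1$ qubits to $u=F_0+F_z$ and $v=F_0-F_z$. The resulting numbers satisfy $\gamma\mu^2+\sigma^2\le\gamma$, and in particular $\sigma\le\mu\le1$. Since $\mu\pm\sigma$ are the norms $\|h_0\pm h_z\|$ in some order,
\[
\mu^2+\sigma^2=\|h_0\|^2+\|h_z\|^2,\qquad\mu\sigma=|p|,\qquad\sigma\le\|h_z\|.
\]
Now use the identity
\[
(\mu^2+\sigma^2-1)(\gamma-\sigma^2)-(\gamma-1)\mu^2\sigma^2=(1-\sigma^2)(\gamma\mu^2+\sigma^2-\gamma).
\]
Its right side is nonpositive, so $\mu^2+\sigma^2-1\le(\gamma-1)p^2/(\gamma-\sigma^2)\le(\gamma-1)J$. That is,
\begin{equation}\label{eq:along}
\|h_0\|^2+\|h_z\|^2-(\gamma-1)J\le1.
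\end{equation}

\medskip
\noindent\textit{Across the axis.}
Choose $c$ from Lemma~\ref{lem:mult} for the value $\tau$ in~\eqref{eq:stat}. On $\T$ the matrix $D=(d_cI+e_cZ)\otimes I$ is unitary, because its eigenvalues are $g_{\pm c}$. Hence the trace norm of
\[
\tfrac12(DF+FD)=I\otimes(d_cF_0+e_cF_z)+X\otimes d_cF_x+Y\otimes d_cF_y+Z\otimes(d_cF_z+e_cF_0)
\]
is at most $\|F\|_1$ on $\T$. The function $b(w)=(w+w^{-1})/2$ takes values in $[-1,1]$ on $\T$. Define
\[
U_\pm=d_cF_0+e_cF_z\pm b\,d_cF_x.
\]
Lemma~\ref{lem:pinch}, applied to $\frac12(DF+FD)$ with $\xi=(b(w),0,0)$, gives $\|U_+\|_1+\|U_-\|_1\le2\|F\|_1$ on $\T$. The poles of $e_c$ and $b$ at $0$ are at most simple, so $U_\pm\in\cA_{n-1}$ by~\eqref{eq:rec}. Thus $(\mathrm{S}_{n-1})$ yields $\|U_+(r)\|+\|U_-(r)\|\le2$.

We have $U_\pm(r)=d_c(r)(h_0+\tau h_z\pm b(r)h_x)$. By the orthogonality in~\eqref{eq:stat}, these two vectors have the same norm, which is therefore at most $1$. Lemma~\ref{lem:mult} now gives
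\[
\|h_0+\tau h_z\|^2+C\|h_x\|^2\le1+\gamma\tau^2,\qquad
C=b(r)^2=\frac{(\gamma+1)^2}{\gamma(\gamma+2)}.
\]
The same argument applies with $y$ in place of $x$. Using~\eqref{eq:J}, we obtain
\begin{equation}\label{eq:across}
\|h_0\|^2+J+C\|h_x\|^2\le1,\qquad\|h_0\|^2+J+C\|h_y\|^2\le1.
\end{equation}

\medskip
\noindent\textit{Adding the three directions.}
Multiply each inequality in~\eqref{eq:across} by $(\gamma-1)/2$ and add both to~\eqref{eq:along}. The terms in $J$ cancel, leaving
\[
\gamma\|h_0\|^2+\|h_z\|^2+\frac{(\gamma-1)C}{2}\bigl(\|h_x\|^2+\|h_y\|^2\bigr)\le\gamma.
\]
This implies~\eqref{eq:goal} if $(\gamma-1)C\ge2$, or equivalently if $\gamma^3-\gamma^2-5\gamma-1\ge0$. This cubic equals $63/512$ at $\gamma=23/8$ and is increasing for $\gamma\ge5/3$.
\end{proof}

\begin{theorem}[Trace norm of local Hamiltonians]\label{thm:moment}
Let $A$ be Hermitian and $k$-local, on any number of qubits. For every $\gamma\ge23/8$,
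\[
\wn{A}\le\Bigl(1+\frac2\gamma\Bigr)^{k/2}\|A\|_1.
\]
In particular, $\|A\|_{\mathrm{prod}}\le(5/3)^{k/2}\|A\|_1$ and $\|A\|_F\le(39/8)^{k/2}\|A\|_1$.
\end{theorem}

\begin{proof}
The function $w^kA$ is admissible, so Proposition~\ref{prop:eval} gives $r^k\wn{A}\le\|A\|_1$. This is the first claim, and $\gamma=3$ gives the second. Locality also gives $\|A\|_F^2\le\gamma^k\wn{A}^2\le(\gamma+2)^k\|A\|_1^2$. Take $\gamma=23/8$.
\end{proof}

\section{Certification algorithm for general local Hamiltonians}

The algorithm performs $2^j$ Bell experiments at the $j$th scale of Lemma~\ref{lem:scales}. It rejects as soon as one of them has a non-identity outcome.

\subsection{Implementing the evolution by Trotterization}

Since $H_0$ is known, $e^{itH_0}$ is a known unitary and costs no queries. We use the standard symmetric product formula (see~\cite{CST21})
\[
V_\ell(t)=\bigl(e^{itH_0/(2\ell)}\,e^{-itH/\ell}\,e^{itH_0/(2\ell)}\bigr)^\ell.
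\]
It makes $\ell$ forward queries of total duration $t$. It equals $I$ if $H=H_0$, and it equals $e^{-itH}$ if $H_0=0$.

\begin{lemma}[Trotterization]\label{lem:trotter}
Let $\Delta=H-H_0$ and $\|H\|_\op,\|H_0\|_\op\le\Gamma$. Then
\[
\bigl||\tr V_\ell(t)|^2-|\tr e^{-it\Delta}|^2\bigr|\le6(\Gamma t)^3/\ell^2.
\]
\end{lemma}

\begin{proof}
The functions $V_1(s)$ and $e^{-is\Delta}$ agree to second order at $s=0$. For real $s$, their third derivatives have operator norm at most $(2\Gamma)^3$. Taylor's theorem gives $\|V_1(s)-e^{-is\Delta}\|_\op\le3(\Gamma s)^3$ for $s\ge0$. Telescoping over $\ell$ steps gives $\|V_\ell(t)-e^{-it\Delta}\|_\op\le3(\Gamma t)^3/\ell^2$. Finally, $\bigl||\tr U|^2-|\tr V|^2\bigr|\le2\|U-V\|_\op$ for unitaries $U$ and $V$.
\end{proof}

\subsection{Putting everything together}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{MultiscaleCert}$(H_0,k,\eta,\delta,\Gamma)$}\label{alg}
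\KwIn{Target $H_0$, forward access to $H$, locality $k$, trace-norm threshold $\eta$, failure probability $\delta$, norm bound $\Gamma>0$.}
\KwOut{\textsf{ACCEPT} or \textsf{REJECT}.}
Set $L\gets\lceil\log_2(8\cdot5^k)\rceil$ and $R\gets\lceil2\log(1/\delta)\rceil$\;
\For{$j=0$ \KwTo $L-1$}{
  Set $\eta_j\gets2^j\eta/4$ and $\ell_j\gets\bigl\lceil\bigl(12L\,2^j(2\Gamma/\eta_j)^3\bigr)^{1/2}\bigr\rceil$\;
  \For{$i=1$ \KwTo $2^jR$}{
    Draw a fresh $t$ uniformly from $[0,2/\eta_j]$\;
    Bell sample $V_{\ell_j}(t)$ once\;
    \If{the outcome is not the identity}{\Return \textsf{REJECT}\;}
  }
}
\Return \textsf{ACCEPT}\;
\end{algorithm}

\begin{theorem}[Main certification algorithm]\label{thm:alg}
Problem~\ref{prob} in the norm $\|\cdot\|_1$, with accuracy $\eta$, can be solved with total evolution time $\cO(k\log(1/\delta)/\eta)$. Consequently, it can be solved with accuracy $\varepsilon$
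\begin{enumerate}
\item in $\|\cdot\|_F$, with time $\cO\bigl(k\,(39/8)^{k/2}\log(1/\delta)/\varepsilon\bigr)$;
\item in $\wn{\cdot}$ for any $\gamma\ge23/8$, with time $\cO\bigl(k\,(1+2/\gamma)^{k/2}\log(1/\delta)/\varepsilon\bigr)$.
\end{enumerate}
The implied constants are absolute, and no bound on the norm of $H$ is required.
\end{theorem}

\begin{proof}
Each scale of Algorithm~\ref{alg} uses time at most $2^jR\cdot2/\eta_j=8R/\eta$. The total is at most $8RL/\eta=\cO(k\log(1/\delta)/\eta)$, whatever the value of $\Gamma$.

\medskip
\noindent\textit{Correctness with a norm bound.}
Suppose first that $\|H\|_\op,\|H_0\|_\op\le\Gamma$. If $H=H_0$, every sampled unitary is $I$ and the algorithm always accepts. Now let $\Delta=H-H_0$ satisfy $\|\Delta\|_1\ge\eta$. Theorem~\ref{thm:moment} gives $\|\Delta\|_F^2\le5^k\|\Delta\|_1^2$, so Lemma~\ref{lem:scales} applies. Let $q_j$ be the rejection probability of one experiment at scale $j$. By~\eqref{eq:shot} and Lemma~\ref{lem:trotter},
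\[
q_j\ge\frac{\Lambda(\Delta,\eta_j)}2-\frac1{2L\,2^j},\qquad\text{and so}\qquad\sum_{j=0}^{L-1}2^jq_j\ge\frac12.
\]
The experiments are independent. Hence the acceptance probability is $\prod_j(1-q_j)^{2^jR}\le e^{-R/2}\le\delta$.

\medskip
\noindent\textit{Removing the norm bound.}
Put $\eta'=\max\{\eta,\,8RL\|H_0\|_F/\sqrt\delta\}$. First run Algorithm~\ref{alg} with target $0$ and threshold $\eta'$. For this target the product formula is exact, so we take every $\ell_j=1$ and need no norm bound. Then run it with target $H_0$, threshold $\eta$ and $\Gamma=\max\{2^n\eta',\|H_0\|_\op\}$. Accept only if both runs accept. The total time is at most $16RL/\eta$.

Suppose that $H=H_0$. By~\eqref{eq:bell} and $1-\cos x\le x^2/2$, an experiment of duration $t$ in the first run rejects with probability at most $t^2\|H_0\|_F^2$. So the first run rejects with probability at most $(8RL/\eta')^2\|H_0\|_F^2\le\delta$. The second run never rejects.

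Suppose that $\|H-H_0\|_1\ge\eta$. If $\|H\|_1\ge\eta'$, the first run rejects with probability at least $1-\delta$. Otherwise $\|H\|_\op\le2^n\|H\|_1\le\Gamma$, and the second run does so.

\medskip
\noindent\textit{Other norms.}
By Theorem~\ref{thm:moment}, it suffices to take $\eta=(39/8)^{-k/2}\varepsilon$ in case~1 and $\eta=(1+2/\gamma)^{-k/2}\varepsilon$ in case~2.
\end{proof}

Since $39/8<2.21^2$, case~1 proves Theorem~\ref{thm:upper}.

\paragraph{Query complexity.}
Given a norm bound $\Gamma$, Algorithm~\ref{alg} runs $\cO(5^k\log(1/\delta))$ experiments. It makes at most
\[
R\sum_{j=0}^{L-1}2^j\ell_j=\cO\bigl((5^k+(k\Gamma/\eta)^{3/2})\log(1/\delta)\bigr)
\]
queries. This retains the $\varepsilon^{-3/2}$ query scaling of~\cite{LS25}.

\section{Lower bound for general certification algorithms}

We model a protocol as a finite rooted tree, acting on a fixed initial unit vector of the system and an ancilla. An internal node has one of two types.
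\begin{enumerate}
\item A query node has one child. It applies $e^{-itH}$ for a specified $t\ge0$, possibly controlled on an ancilla qubit.
\item A measurement node has one child for each outcome $i$. It applies Kraus operators $K_i$ that do not depend on $H$ and satisfy $\sum_iK_i^\dagger K_i=I$. A unitary gate is the case of one outcome.
\end{enumerate}
Each leaf accepts or rejects. A randomized protocol draws a tree at random. It has total evolution time at most $T$ if the durations on every path sum to at most $T$. This model allows quantum memory and adaptively chosen durations.

\subsection{Perturbations that are bounded below}

\begin{proposition}[A general lower bound]\label{prop:lb}
Fix a target $H_0$ and a norm $\|\cdot\|$. Let $\Delta$ be a finitely supported random traceless $k$-local Hamiltonian with $\E\Delta=0$. Suppose that $\Delta\succeq-I$ and $\|\Delta\|\ge B>0$ always hold. Then every protocol for Problem~\ref{prob} has total evolution time
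\[
T\ge\frac{B}{2\pi\varepsilon}\log\frac1{4\delta(1-\delta)}.
\]
\end{proposition}

\begin{proof}
For a fixed tree, let $\psi(H)$ be the direct sum of the unnormalized vectors at its leaves. It is a unit vector when $H$ is Hermitian. The same products of matrices define $\psi(H)$ for every complex matrix $H$, and they are entire in its entries. Put
\[
\Phi(z)=\E\,\langle\psi(H_0)\,|\,\psi(H_0+z\Delta)\rangle,
\]
where the expectation is over $\Delta$ and the tree.

\medskip
\noindent\textit{Growth.}
Suppose that each query of duration $t$ has norm at most $e^{at}$, for some $a\ge0$. Dividing it by $e^{at}$ makes it a contraction. By induction over the tree, the rescaled leaf vectors then have total squared norm at most one. Undoing the rescaling shows that $\|\psi\|\le e^{aT}$.

If $(A+A^\dagger)/2\preceq aI$, then $\|e^{tA}\|_\op\le e^{at}$ for $t\ge0$, as one sees by differentiating $\|e^{tA}v\|^2$. Since $a\ge0$, the controlled version obeys the same bound. The Hermitian part of $-i(H_0+z\Delta)$ is $(\mathrm{Im}\,z)\Delta$. So we may always take $a=|z|\,\|\Delta\|_\op$. This bound is locally uniform in $z$ and does not depend on the tree. Hence $\Phi$ is entire and may be differentiated under the expectation. When $\mathrm{Im}\,z\le0$, the assumption $\Delta\succeq-I$ lets us take $a=|\mathrm{Im}\,z|$. Therefore
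\[
f(z)=e^{-iTz}\Phi(z)\qquad\text{satisfies}\qquad|f(z)|\le1\quad\text{for }\mathrm{Im}\,z\le0.
\]

\medskip
\noindent\textit{Behavior at the origin.}
We have $\Phi(0)=1$. The derivative of $\psi(H_0+z\Delta)$ at $z=0$ is linear in $\Delta$, so $\E\Delta=0$ gives $\Phi'(0)=0$. Thus
\begin{equation}\label{eq:origin}
\log|f(-iy)|=-Ty+\cO(y^2)\qquad\text{as }y\downarrow0.
\end{equation}

\medskip
\noindent\textit{Behavior on the real axis.}
Let $s_0=\varepsilon/B$, and let $s$ be real with $s_0\le|s|\le2s_0$. Fix a value of $\Delta$. The acceptance probabilities $p_0$ on $H_0$ and $p_1$ on $H_0+s\Delta$ satisfy $p_0\ge1-\delta$ and $p_1\le\delta$. Apply the Cauchy--Schwarz inequality separately to the accepting and the rejecting leaves. The overlap, averaged over the tree, has modulus at most
\[
\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}\le2\sqrt{\delta(1-\delta)}=:\beta.
\]
For the last inequality, write $p_i=\cos^2\varphi_i$ with $\varphi_i\in[0,\pi/2]$. The left side is $\cos(\varphi_1-\varphi_0)$, which is largest when $p_0=1-\delta$ and $p_1=\delta$. Averaging over $\Delta$ gives $|f(s)|\le\beta$.

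\medskip
\noindent\textit{Conclusion.}
Lemma~\ref{lem:twoconst} now yields
\[
\log|f(-iy)|\le\frac{2\log\beta}{\pi}\int_{s_0}^{2s_0}\frac{y\,ds}{s^2+y^2}.
\]
Divide by $y$, let $y\downarrow0$, and use~\eqref{eq:origin}. We obtain $T\ge\log(1/\beta)/(\pi s_0)$, as claimed.
\end{proof}

\subsection{A hard family of local Hamiltonians}

For $m\ge1$, put $N=4m^2$. On the first $N$ qubits define
\[
G=\binom Nm^{-1/2}\sum_{S\subseteq\{1,\dots,N\},\ |S|=m}Z_S,\qquad Z_S=\prod_{i\in S}Z_i.
\]
Then $G^2$ is positive semidefinite and $2m$-local, with $\tr G^2=1$.

\begin{proposition}[Norm of the hard instance]\label{prop:hard}
For every $\gamma\ge1$ and $m\ge1$,
\[
\wn{G^2-I}\ge\frac{4}{5(\gamma+2)^2}\cdot\frac{(1+2/\gamma)^m}{\sqrt m}.
\]
\end{proposition}

\begin{proof}[Proof sketch]
The squared coefficients of $G^2$ at weight $2j$ sum to at least $\frac14\binom mj^2\binom{2j}j$. After weighting by $\gamma^{-2j}$, we compare the sum over $j$ with the collision probability of a binomial distribution. Appendix~\ref{app} gives the full calculation.
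\end{proof}

Since $\|G^2-I\|_1\le2$, this also shows that the base $\sqrt{1+2/\gamma}$ in Theorem~\ref{thm:moment} cannot be improved.

\begin{theorem}[Main lower bound]\label{thm:lb}
Fix $\gamma\ge1$, and let $k\ge2$ and $n\ge k^2$. For every target $H_0$, every protocol for Problem~\ref{prob} in the norm $\wn{\cdot}$ has total evolution time
\[
T\ge c_\gamma\,\frac{(1+2/\gamma)^{k/2}\log(1/\delta)}{\sqrt k\,\varepsilon},
\]
where $c_\gamma>0$ depends only on $\gamma$.
\end{theorem}

\begin{proof}
Take $m=\lfloor k/2\rfloor$, so that $N\le n$. Let $\Delta=P(G^2-I)P$ for $P$ uniform in $\{I,X\}^{\otimes n}$. This Hamiltonian is traceless and $k$-local, and $\Delta\succeq-I$. Conjugation by $P$ multiplies each $Z_S$ with $S\ne\emptyset$ by a uniform sign. Hence $\E\Delta=0$ and $\wn{\Delta}=\wn{G^2-I}$. Apply Propositions~\ref{prop:lb} and~\ref{prop:hard}, noting that $\log\frac1{4\delta(1-\delta)}=\Omega(\log\frac1\delta)$ for $\delta\le1/3$.
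\end{proof}

The case $\gamma=1$ is Theorem~\ref{thm:lower}. The case $\gamma=3$, together with Theorem~\ref{thm:alg}, proves Corollary~\ref{cor:prod}.

The proof uses only perturbations that act on at most $k^2$ qubits, and by taking $B=\wn{G^2-I}$ their norms can be kept between $\varepsilon$ and $2\varepsilon$. For $H_0=0$, the bound therefore also holds under the promise $\|H\|_\op\le1$ used in~\cite{ELZ26,ACC26}, once $\varepsilon$ is small enough in terms of $k$ and $\gamma$.

\appendix
\section{Deferred proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:hard} (Norm of the hard instance)}

\begin{proof}
\noindent\textit{Weight at each level.}
Fix $1\le j\le m$. There are $\binom Nm\binom mj\binom{N-m}j$ ordered pairs of $m$-element sets whose symmetric difference has size $2j$. By symmetry, each set $U$ of size $2j$ occurs equally often as this difference. The coefficient of $Z_U$ in $G^2$ is therefore $\binom mj\binom{N-m}j/\binom N{2j}$. The squares of these coefficients sum to
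\[
W_j=\binom mj^2\binom{N-m}j^2\Big/\binom N{2j}.
\]
Use $\binom{N-m}j\ge(N-2m)^j/j!$ and $\binom N{2j}\le N^{2j}/(2j)!$. Since $N=4m^2$,
\[
W_j\ge\binom mj^2\binom{2j}j\Bigl(1-\frac1{2m}\Bigr)^{2m}
\ge\frac14\binom mj^2\binom{2j}j
\ge\frac{4^j}{8\sqrt m}\binom mj^2.
\]
The last step uses $\binom{2j}j\ge4^j/(2\sqrt j)$.

\medskip
\noindent\textit{Summing over levels.}
Let $q=2/(\gamma+2)$, and let $\nu$ be binomial with parameters $m$ and $q$. Then $\binom mj(2/\gamma)^j=(1+2/\gamma)^m\Pr[\nu=j]$. Hence
\begin{equation}\label{eq:levels}
\wn{G^2-I}^2=\sum_{j=1}^m\gamma^{-2j}W_j\ge\frac{(1+2/\gamma)^{2m}}{8\sqrt m}\sum_{j=1}^m\Pr[\nu=j]^2.
\end{equation}
We have $\Pr[\nu\ge1]\ge q$, and Chebyshev's inequality gives $\Pr[\,|\nu-mq|>\sqrt m\,]\le q(1-q)$. So with probability at least $q^2$, the variable $\nu$ is a positive integer within $\sqrt m$ of $mq$. There are at most $3\sqrt m$ such integers. By the Cauchy--Schwarz inequality, the last sum in~\eqref{eq:levels} is at least $q^4/(3\sqrt m)$. Therefore
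\[
\wn{G^2-I}^2\ge\frac{q^4}{24m}\Bigl(1+\frac2\gamma\Bigr)^{2m},
\]
and the claim follows because $24<5^2$.
\end{proof}

\end{document}
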